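# Optimal Sampling Times for Testing the Constancy of the Variance of a Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed without error at $n$ times in $[0,1]$, fixed in advance and at least $\delta$ apart, where $0\le\delta\le 1/n$. We determine, up to constants, the smallest departure from constant variance, measured in $L^2$ along the path, that can be detected uniformly when both the times and the test are chosen optimally. The drift is unknown and bounded. The variance function is bounded, bounded away from zero, and Hölder of known order $s\ge1$. If the variance is a function of time, the answer is $n^{-2s/(4s+1)}$ for every $\delta$, so regular sampling cannot be improved. If it is a function of the state, the answer is

$$\frac{\ln n}{\sqrt n}+\Big(\frac{\delta}{n^{3}}\Big)^{s/(8s+2)},$$

so regular sampling is polynomially suboptimal as soon as $\delta$ is polynomially smaller than $1/n$. One scheme attains both rates. Schemes made of identical, regularly sampled windows at equally spaced evaluation points cannot go below $n^{-(2s+1)/(4s+3)}$ in the second problem.

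## 1. Introduction

The value of an option depends on how the variance of the underlying asset behaves, and the first question to ask about that variance is whether it is constant. Corradi and White (1999, CW hereafter) test this hypothesis for a diffusion observed over a fixed time span. They consider two alternatives. Under unconditional heteroskedasticity the variance is a non-stochastic function of time, and under conditional heteroskedasticity it is a function of the price. Their statistic compares the average variance with local estimates at a few evaluation points, and it treats the two alternatives alike.

CW observe the process at the times $i/n$, but their local estimates use only the observations near the evaluation points. This suggests asking where the observations ought to be placed, and how much any placement can achieve. We answer both questions for times chosen in advance, assuming a bounded drift and a variance function that is bounded, bounded away from zero, and Hölder of order $s\ge1$.

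The two alternatives turn out to behave quite differently. A function of time can hide its fluctuations wherever the observations are sparse, and no fixed scheme improves on the regular one. A function of the price cannot do so, because the path decides which price level each evaluation point will examine. It then pays to sample in bursts.

Consider the Lipschitz case studied by CW. Against conditional heteroskedasticity, the best test based on regular sampling detects departures of order $n^{-2/5}$. If observations may be $n^{-\beta}$ apart, with $1\le\beta<2$, the optimal order is $n^{-(3+\beta)/10}$. For $\beta\ge2$ it is $n^{-1/2}\ln n$, and the full power of the logarithm is necessary. Our scheme uses bursts of about $\ln n$ different sizes. Identical, equally spaced windows cannot go below $n^{-3/7}$.

Nonparametric estimation of the variance over a fixed span goes back to Florens-Zmirou (1993). Dette, Podolskij and Vetter (2006) base a test on the $L^2$ discrepancy that we use. Dette and Podolskij (2008) obtain power against $n^{-1/2}$ departures in a fixed direction, whereas we require power uniformly over a smoothness class. Optimality results for related tests are given by Bull (2017), Bibinger, Jirak and Vetter (2017) and Brutsche and Riepl (2026), and for regression by Kotekal and Kundu (2023). These authors take the observation points as given. The rate $n^{-2s/(4s+1)}$ is the classical one of Ingster (1993). Other sampling schemes are studied by Genon-Catalot and Jacod (1993, 1994) and Fukasawa (2010), for estimation problems in which the scheme affects the asymptotic variance. We know of no earlier determination of the testing rate when the times are optimized.

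Several of our tools are borrowed. Priors with random signs are due to Ingster. Comparison with an Euler scheme is used by Genon-Catalot and Larédo (2014). Dividing a budget among many coarse trials and a few precise ones is Levin's work investment strategy (see Goldreich, 2017). Jamieson, Haas and Recht (2016) exhibit a logarithmic cost of fixed sample sizes in a problem of finding a biased coin. There the trials are independent random draws. Here the times are non-random, all bursts lie on one path, and the path moves during each burst.

Section 2 gives the model and the lower bounds. Section 3 constructs a scheme and a test that attain them. Section 4 considers windows of equal size, and Section 5 concludes. The proofs are in the Appendix.

## 2. Limits to Testing for the Constancy of the Variance

Let $W$ be a standard Brownian motion and let $X_0=0$. Fix $s\ge1$ and $L\ge2$, and put $d=\lceil s\rceil-1$.

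**ASSUMPTION A.** The drift $b$ is locally Lipschitz and $|b|\le L$.

**ASSUMPTION B.** The function $f$ takes values in $[1/L,L]$, its derivatives of orders $1,\dots,d$ are bounded by $L$, and $|f^{(d)}(x)-f^{(d)}(y)|\le L|x-y|^{s-d}$.

In particular $f$ is Lipschitz. These are uniform versions of the conditions in CW. The data generating processes (DGPs) all have the form

$$dX_t=b(X_t)\,dt+\sqrt{v_t}\,dW_t,\qquad 0\le t\le1,$$

with Assumptions A and B in force.

**DGP 2.1:** $v_t$ is an unknown constant in $[1/L,L]$.

**DGP 2.2:** $v_t=f(t)$.

**DGP 2.3:** $v_t=f(X_t)$.

CW compare $v_\tau$ with $\int_0^1v_t\,dt$ at evaluation points $\tau$. We measure the departure from constancy by the mean square of that difference,

$$D^2=\int_0^1\Big(v_\tau-\int_0^1v_t\,dt\Big)^2d\tau .$$

An *$(n,\delta)$-scheme* is a set of non-random times $0=t_0<t_1<\dots<t_{n'}\le1$ with $n'\le n$ and all gaps at least $\delta$. The regular scheme is an $(n,1/n)$-scheme, and $\delta=0$ leaves the gaps unrestricted. A test $\phi$ is a function of $(X_{t_i})$ with values in $[0,1]$. Its risk against conditional heteroskedasticity is

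$$R_C(\phi,\rho)=\sup_{\text{DGP 2.1}}E\phi+\sup_{\text{DGP 2.3}}E\big[(1-\phi)1\{D\ge\rho\}\big].$$

The indicator means that the test is not blamed for price levels that the path never visits. Define $R_U$ in the same way with DGP 2.2 in place of DGP 2.3. Put

$$\rho^U_n=n^{-2s/(4s+1)},\qquad \rho^C_{n,\delta}=n^{-1/2}\ln n+\big(\delta^{1/2}n^{-3/2}\big)^{s/(4s+1)}.$$

We have

**THEOREM 2.1.** For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\alpha,s,L$, such that for $n\ge n_0$, $0\le\delta\le1/n$, every $(n,\delta)$-scheme and every test $\phi$:

(i) $R_U(\phi,c\rho^U_n)\ge1-\alpha$;

(ii) $R_C(\phi,c\rho^C_{n,\delta})\ge1-\alpha$.

Part (ii) remains true if the scheme is drawn at random, independently of $W$. □

The second term of $\rho^C_{n,\delta}$ reflects the number of pairs of observations that can fall at nearly the same price. It equals $\rho_n^U$ when $\delta=1/n$, and it is at most $n^{-1/2}$ when $\delta\le n^{-1-1/s}$.

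The first term comes from departures that are confined to a small proportion of price levels. One factor $\sqrt{\ln n}$ is needed to distinguish such a level from the many ordinary ones. A second is needed because the proportion is unknown, and each order of magnitude calls for bursts of a different size.

## 3. A Sampling Scheme and a Test That Attain the Bounds

We may replace $\delta$ by $\max(\delta,n^{-2})$, which does not change the order of $\rho^C_{n,\delta}$. Put $M=\max(1,4d^2)$, and let $z_0$ be the median of $|Z|$ for a standard normal $Z$. The construction has four steps.

**Bursts.** A burst of size $k$, where $k\delta\le1$, consists of $4k+1$ observations spaced $\delta$ apart. Its first and second *runs* are the increments numbered $k+1,\dots,2k$ and $3k+1,\dots,4k$. We test a reference value $v\in[1/L,L]$, using a parameter $\lambda\ge1$.

Let $r$ be the power of two with $r\le\sqrt{k\delta}<2r$, and let $U$ be the dyadic interval of length $r$ that contains the first observation. Divide $U$ into $Q$ equal bins, where

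$$Q=M\lceil r/h_*\rceil,\qquad h_*=(\lambda r/k^2)^{1/(4s+1)}.$$

Give an increment the score $+1$ if its absolute value exceeds $z_0\sqrt{v\delta}$, and $-1$ otherwise. For a bin $B$, let $S_B$ and $S'_B$ be the total scores of the increments that start in $B$ during the first and second runs. Let $N_B$ and $N'_B$ be the numbers of these increments. With a constant $C_0$ fixed in Lemma A.4, put

$$T=\sum_BS_BS'_B,\qquad \Sigma=\sum_BS_B^2N'_B,\qquad V=C_0\frac kQ\sum_BS_B^2 .$$

The burst rejects if

$$V>0,\qquad \Sigma\le V,\qquad T\ge(1+\sqrt{2\lambda})\sqrt V. \tag{3.1}$$

The first run thus indicates in which direction the variance departs from $v$ in each bin, and the second run checks that indication.

**Blocks.** A block with parameters $(n,\delta,\alpha_0)$ is the following scheme on $[0,1]$. First observe $X_{i/n}$ for $0\le i\le n/8$. Let $\hat v$ be $n$ times the average squared increment of these observations, truncated to $[1/L,L]$. Put $J=\lfloor\frac12\log_2n\rfloor$ and, for $0\le j\le J$,

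$$k_j=\Big\lfloor\gamma n2^{-j}\Big(\frac1{J+1}+\frac1{(j+1)^2}\Big)\Big\rfloor,\qquad \lambda_j=\ln(4^{j+1}/\alpha_0),$$

where $\gamma\le1/100$ is a small constant depending on $\alpha_0,s,L$.

To each of the $2^j$ odd multiples $y$ of $2^{-j-1}$ in $(0,1)$, attach a burst of size $k_j$, with $v=\hat v$ and $\lambda=\lambda_j$. We call $j$ the level of $y$. The burst starts at

$$t_y=\tfrac12+\tfrac y4+\text{(total duration of the bursts with index less than }y). \tag{3.2}$$

The block rejects if any burst rejects. The bursts last at most $12\gamma<1/8$ in total, so they end before time $7/8$. For large $n$ all gaps are at least $\delta$, and the block has at most $n/3$ observations.

**Repetition.** For a large constant $K$, apply a block with parameters $(\lfloor n/K\rfloor,K\delta,\alpha/(4K))$ to each of the processes

$$\sqrt K\,(X_{(i+t)/K}-X_{i/K}),\qquad 0\le t\le1,\quad i=0,\dots,K-1.$$

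The *state test* rejects if any block rejects.

**Completion.** Add the time $1$, and split each gap longer than $4/n$ into equal parts with lengths in $(2/n,4/n]$. This adds at most $n/2$ observations. Select a subsequence by repeatedly taking the first time that is at least $4/n$ later than the last one selected.

Divide $[0,1]$ into $Q_0=M\lceil n^{2/(4s+1)}\rceil$ equal bins. In each bin $B$ take $N_0=\lfloor n/(16Q_0)\rfloor$ increments of the subsequence, and let $Y_B$ be their average value of $\ln((\Delta X)^2/\Delta t)$. With $\bar Y$ the mean of the $Y_B$, the *time test* rejects if

$$N_0\sum_B(Y_B-\bar Y)^2>(Q_0-1)\operatorname{Var}(\ln Z^2)+C'\sqrt{Q_0}. \tag{3.3}$$

Let $\phi^*$ reject when either the state test or the time test does.

**THEOREM 3.1.** For every $\alpha\in(0,1)$ there are constants $K,\gamma,C',C,n_0$, depending only on $\alpha,s,L$, such that for $n\ge n_0$ and $0\le\delta\le1/n$ the construction is an $(n,\delta)$-scheme and:

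(i) $R_U(\phi^*,C\rho_n^U)\le\alpha$;

(ii) $R_C(\phi^*,C\rho^C_{n,\delta})\le\alpha$. □

Together, Theorems 2.1 and 3.1 identify both optimal rates. They also show that the user need not know which alternative is relevant when choosing the times.

## 4. Testing with Windows of Equal Size

The statistic of CW uses the same bandwidth at every evaluation point. The corresponding way to concentrate the sample is to observe at the times

$$\frac lm+\frac{i\xi}k,\qquad 0\le l<m,\quad 0\le i<k, \tag{4.1}$$

where $mk\le n$ and $0<\xi\le1/(2m)$. Any test based on such a scheme loses a power of $n$ relative to $n^{-1/2}\ln n$.

**THEOREM 4.1.** For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\alpha,s,L$, such that for $n\ge n_0$, every scheme (4.1) and every test $\phi$,

$$R_C\big(\phi,\,c\,n^{-(2s+1)/(4s+3)}\big)\ge1-\alpha .\qquad\square$$

A few short windows can miss a narrow departure altogether. Many windows, or long ones, leave too few observations at each price to reveal a weak oscillating departure.

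## 5. Conclusions

Under Assumptions A and B, the choice of fixed sampling times cannot improve the rate of testing against unconditional heteroskedasticity. Against conditional heteroskedasticity it improves the rate to $\rho^C_{n,\delta}$ and no further. Our test uses $s$ and $L$, and we have not tried to make its constants small. We have not treated observation noise, general parametric nulls, or times chosen in response to earlier observations.

## Appendix

The letters $c,C$ denote positive constants that depend only on $s$ and $L$, unless we indicate otherwise. We write $\|P-P'\|$ for the total variation distance $\sup_E|P(E)-P'(E)|$.

### Lower bounds

Fix a smooth, non-zero $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For an interval $I_l=[x_l,x_l+h)$ write $\psi_l(x)=\psi((x-x_l)/h)$. The constant $\kappa>0$ will be chosen small, depending on $\alpha$. Let $P_0$ be the law of the sample when $X=W$. If $\bar P$ is a mixture of laws from DGP 2.3, then

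$$R_C(\phi,\rho)\ge1-\|\bar P-P_0\|-\bar P(D<\rho), \tag{A.1}$$

where the distance is between the laws of the samples. The same holds for $R_U$ and DGP 2.2.

**PROOF OF THEOREM 2.1(i).** Divide $[0,1]$ into $\nu=\lceil n^{2/(4s+1)}\rceil$ cells of length $h$. At least half contain at most $2n/\nu$ sampling times in their interior. Call these cells light. Take $b=0$ and

$$f=1+\epsilon\sum_{l\text{ light}}\omega_l\psi_l,\qquad\epsilon=\kappa h^s,$$

with independent uniform signs $\omega_l$. Assumption B holds for small $\kappa$, and $D\ge c\epsilon$.

Reveal $X$ at the cell endpoints as well, which can only increase the distance in (A.1). The cells now give independent data. A light cell has at most $N=3n/\nu$ increments. After standardization these have variances $1+\omega_lu_i$, with $|u_i|\le\epsilon$. The second moment under the null of the cell's mixture likelihood ratio is

$$\tfrac12\prod_i(1-u_i^2)^{-1/2}+\tfrac12\prod_i(1+u_i^2)^{-1/2}\le\exp(CN^2\epsilon^4).$$

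To see the inequality, write the left side as $e^{(x-y)/2}\cosh((x+y)/2)$, where $0\le x-y\le CN\epsilon^4$ and $0\le x+y\le CN\epsilon^2$. The product over cells is at most $\exp(C\kappa^4)$, and (A.1) gives the result. □

We next construct the conditional alternatives. Brownian local time at time $1$ is continuous in the level and positive at zero. We may therefore choose $a,\eta\in(0,1)$ so that it exceeds $\eta$ throughout $[0,a]$ with probability at least $1-\alpha/4$.

Divide $[0,a)$ into cells $I_1,\dots,I_\nu$ of length $h=a/\nu$. For $\omega\in\{-1,0,1\}^\nu$ and $\epsilon\le\kappa h^s$, put

$$u=\epsilon\sum_l\omega_l\psi_l,\qquad\Psi(x)=x+\int_0^xu,\qquad X=\Psi^{-1}(W).$$

This is DGP 2.3 with $f=(1+u)^{-2}$ and $b=f'/4$. Since $s\ge1$ we have $|u'|\le C\kappa$, and Assumptions A and B hold for small $\kappa$. Let $P_\omega$ be the law of the sample.

The map $\Psi$ preserves each cell. Consequently the counts

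$$n_l=\#\{i<n':X_{t_i}\in I_l\}$$

have the same joint law under $P_\omega$ as under $P_0$. Also, with probability at least $1-\alpha/4$, the occupation density of $X$ is at least $\eta/2$ on $[0,a]$. On that event

$$D^2\ge\frac\eta2\inf_v\int_0^a(f-v)^2\ge c\eta\,\epsilon^2h\,\#\{l:\omega_l\ne0\}. \tag{A.2}$$

Put $\Delta_i=t_i-t_{i-1}$. Let $\tilde P_\omega$ be the law of the Euler chain, whose $i$th increment is conditionally $N(0,f(X_{t_{i-1}})\Delta_i)$.

**LEMMA A.1.** For every scheme, $\|P_\omega-\tilde P_\omega\|\le C\kappa$.

**PROOF.** Let $\varphi_\Delta$ be the $N(0,\Delta)$ density. From $x$, the two transition densities over time $\Delta$ are

$$p(y)=(1+u(y))\,\varphi_\Delta(\Psi(y)-\Psi(x)),\qquad \tilde p(y)=(1+u(x))\,\varphi_\Delta\big((1+u(x))(y-x)\big).$$

Hence $|\ln(p/\tilde p)|\le C\kappa(|y-x|+|y-x|^3/\Delta)$. Under both densities, the second and sixth moments of $y-x$ are $O(\Delta)$ and $O(\Delta^3)$. It follows that

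$$\int(\sqrt p-\sqrt{\tilde p})^2\le\tfrac14\int(p+\tilde p)\ln^2(p/\tilde p)\le C\kappa^2\Delta,$$

uniformly in $x$. Integrating out the coordinates from last to first, the Hellinger affinity of the two chains is at least $\prod_i(1-C\kappa^2\Delta_i)\ge1-C\kappa^2$, because $\sum_i\Delta_i\le1$. This gives the claim. □

Put $Z_i=(X_{t_i}-X_{t_{i-1}})/\sqrt{\Delta_i}$. Then

$$\frac{d\tilde P_\omega}{dP_0}=\prod_iq\big(u(X_{t_{i-1}}),Z_i\big),\qquad q(u,z)=(1+u)e^{-(2u+u^2)z^2/2}.$$

Direct integration gives $Eq(u,Z)^m=(1+u)^m(1+m(2u+u^2))^{-1/2}$. Thus, for each fixed $m\ge1$ and all sufficiently small $|u|$,

$$Eq(u,Z)^m\le e^{C_mu^2}. \tag{A.3}$$

**LEMMA A.2.** Let the $\omega_l$ be independent uniform signs, and let $\bar P$ be the resulting mixture of the $P_\omega$. Then

$$\|\bar P-P_0\|\le C\kappa+C\big(\epsilon^4\mathcal E(h)\big)^{1/3},\qquad \mathcal E(h)=\sum_{i,j<n'}\min\big(1,\,h|t_i-t_j|^{-1/2}\big).$$

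**PROOF.** By Lemma A.1 it suffices to treat the mixture of the $\tilde P_\omega$. Its likelihood ratio is $\bar\Lambda=\prod_l\frac12(\Lambda_l^++\Lambda_l^-)$, where $\Lambda_l^\pm$ collects the factors $q(\pm\epsilon\psi_l(X_{t_{i-1}}),Z_i)$. We work under $P_0$ and regard these as processes in $i$.

Suppose that step $i$ starts in $I_l$, and put $u_i=\epsilon\psi_l(X_{t_{i-1}})$. The step multiplies $\bar\Lambda$ by

$$\tfrac12\big[q(u_i,Z_i)+q(-u_i,Z_i)\big]+\tfrac12\mu_i\big[q(u_i,Z_i)-q(-u_i,Z_i)\big],$$

where $\mu_i=\tanh\big(\frac12\ln(\Lambda_l^+/\Lambda_l^-)\big)$ is evaluated before the step. The multiplier has conditional mean one. By Taylor's formula in $L^2$, its conditional variance $\gamma_i$ is at most $C(\epsilon^4+\mu_i^2\epsilon^2)$. Steps that start outside the cells have $\gamma_i=0$.

Let $M_l^*$ be the largest absolute value of the martingale $\sum_i\epsilon\psi_l(X_{t_{i-1}})(Z_i^2-1)$. We have $\ln(q(u,z)/q(-u,z))=-2u(z^2-1)+O(|u|^3)$, uniformly in $z$, and $|\mu_i|\le1$. Therefore $\mu_i^2\le2M_l^{*2}+C\epsilon^3n_l$.

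The Burkholder–Rosenthal inequality gives $E_0M_l^{*4}\le C\epsilon^4E_0n_l^2$. By Cauchy–Schwarz, $E_0[n_lM_l^{*2}]\le C\epsilon^2E_0n_l^2$. Thus $\Gamma=\sum_i\gamma_i$ satisfies

$$E_0\Gamma\le C\epsilon^4\sum_lE_0n_l^2\le C\epsilon^4\sum_{i,j<n'}P(|W_{t_i}-W_{t_j}|\le h)\le C\epsilon^4\mathcal E(h).$$

Stop $\bar\Lambda$ just before the predictable sum of the $\gamma_i$ exceeds $x$. The stopped ratio has second moment at most $e^x$. Hence

$$E_0(1-\bar\Lambda)_+\le E_0\Gamma/x+\sqrt{e^x-1}.$$

The left side is the total variation distance. Take $x=(E_0\Gamma)^{2/3}$ if $E_0\Gamma\le1$; otherwise there is nothing to prove. □

**PROOF OF THEOREM 2.1(ii).** It suffices to treat the two terms of $\rho^C_{n,\delta}$ separately.

*The second term.* Let $\delta>0$. Take $\nu=\lceil(\delta^{1/2}n^{-3/2})^{-1/(4s+1)}\rceil$ and $\epsilon=\kappa h^s$. Since $|t_i-t_j|\ge|i-j|\delta$,

$$\mathcal E(h)\le n+4hn^{3/2}\delta^{-1/2},\qquad\text{so that}\qquad\epsilon^4\mathcal E(h)\le5\kappa^4.$$

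Lemma A.2, (A.2) and (A.1) give the bound for small $\kappa$.

*The first term.* Take $\nu=\lceil n^{1/(4s)}\rceil$. Let $\mathcal J$ be the set of integers $j$ with

$$n^{-1/(8s)}\le p_j:=4^{-j}\le n^{-1/(16s)}.$$

It has at least $c\ln n$ elements. For $j\in\mathcal J$ put $\epsilon_j=2^j\kappa n^{-1/2}\ln n$, which is $o(h^s)$. Put $m_j=\lambda/\epsilon_j^2$, where $\lambda=c_2\ln n$ and $c_2=c_2(s)$ is fixed below.

Let $H_j$ be the number of cells with $n_l>m_j$. The $m_j$ decrease by factors of four, so $\sum_jm_j1\{n_l>m_j\}\le\frac43n_l$ for each cell. Summing over cells,

$$\sum_{j\in\mathcal J}p_jE_0H_j=\frac{\kappa^2\ln^2n}{n\lambda}\sum_{j\in\mathcal J}m_jE_0H_j\le C\kappa^2\ln n .$$

There is therefore a $j\in\mathcal J$ with

$$p_jE_0H_j\le C\kappa^2. \tag{A.4}$$

Fix this $j$, and drop it from the notation. Independently for each cell, let $\omega_l=1$ with probability $p$ and $\omega_l=0$ otherwise. Call the cell active if $\omega_l=1$. Since $p\nu\to\infty$, at least $p\nu/2$ cells are active with probability tending to one. By (A.2), $D^2\ge c\eta a\kappa^2\ln^2n/n$ with probability at least $1-\alpha/2$ for large $n$. It remains to bound the distance in (A.1).

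Let $\Lambda_l$ be the running product of the factors $q(\epsilon\psi_l(X_{t_{i-1}}),Z_i)$, stopped when it first exceeds $p^{-1/4}$. Let $P'_\omega$ be the law of the Euler chain modified to use variance one in cell $l$ after $\Lambda_l$ has stopped. The mixture of the $P'_\omega$ has likelihood ratio $\prod_l(1-p+p\Lambda_l)$.

A step that starts in an unstopped cell multiplies this ratio by

$$1+\frac{p\Lambda_l}{1-p+p\Lambda_l}\,(q-1),$$

and the fraction is at most $2p^{3/4}$. Other steps leave the ratio unchanged. By (A.3), its second moment under $P_0$ is at most

$$\exp(Cnp^{3/2}\epsilon^2)=\exp(C\kappa^2p^{1/2}\ln^2n)\to1 .$$

So the mixture of the $P'_\omega$ is at distance $o(1)$ from $P_0$.

Next, $\|P'_\omega-\tilde P_\omega\|$ is at most the $\tilde P_\omega$-probability that some active cell is stopped. There are two ways in which this can happen.

First, an active cell may have $n_l>m$. By Lemma A.1 and the invariance of the counts, the prior average of the probability of this event is at most $pE_0H+C\kappa$. By (A.4), that is at most $C\kappa$.

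Second, an active cell may be stopped within its first $m$ steps. Put $\theta=128s$. By (A.3), each step in an active cell multiplies $\Lambda_l^\theta$ by a factor whose conditional $\tilde P_\omega$-mean is at most $e^{C_{\theta+1}\epsilon^2}$. The maximal inequality for non-negative supermartingales bounds the probability for one cell by

$$p^{\theta/4}e^{C_{\theta+1}\lambda}\le n^{-1},$$

if we take $c_2=1/C_{\theta+1}$. There are $\nu=o(n)$ cells.

Using Lemma A.1 once more, we obtain $\|\bar P-P_0\|\le C\kappa+o(1)$, as required.

For a random scheme, apply all the bounds conditionally on the scheme, and include the scheme in the expectation in (A.4). The prior then depends only on the distribution of the scheme. □

### Upper bounds

**LEMMA A.3.** Let $g=f-v$, where $f$ satisfies Assumption B and $v$ is constant. Divide an interval into $Q$ bins of length $h$, where $M$ divides $Q$. Then

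$$\sum_B\sup_Bg^2\le C\sum_B\inf_Bg^2+CQh^{2s}.$$

**PROOF.** On a group of $M$ consecutive bins, $g$ is within $Ch^s$ of a polynomial $P$ of degree at most $d$. Markov's inequality for polynomials gives $|P'|\le2d^2\sup|P|/(Mh)$ on the group. Hence $|P|\ge\frac12\sup|P|$ throughout a bin where the supremum is attained. Sum over the groups. □

Inequalities of this kind are standard in testing; see Ingster (1993) and Arias-Castro, Pelletier and Saligrama (2018).

We need three facts about DGP 2.3, which includes DGP 2.1. First, let $\Psi(x)=\int_0^xf^{-1/2}$. This map is bi-Lipschitz and has a Lipschitz derivative. By Itô's formula, $\Psi(X)$ is a Brownian motion plus a drift bounded by $C$. Girsanov's theorem and Cauchy–Schwarz give, for any set $E$ of paths,

$$P(\Psi(X)\in E)\le C\,P(W\in E)^{1/2}. \tag{A.5}$$

Second, the generator can be written as $\frac12\partial_x f\partial_x+(b-f'/2)\partial_x$. It is uniformly elliptic with bounded coefficients. By Aronson (1968), the transition density satisfies, for $0<t\le1$,

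$$c\,t^{-1/2}e^{-C(x-y)^2/t}\le p_t(x,y)\le C\,t^{-1/2}e^{-c(x-y)^2/t}. \tag{A.6}$$

Third, let $\pi(x)$ be the expected score of an increment that starts at $x$. The corresponding increment of $\Psi(X)$ is within $C\delta$ of a Brownian increment. The map $\Psi$ sends $x\pm z_0\sqrt{v\delta}$ to $\Psi(x)\pm z_0\sqrt{v\delta/f(x)}+O(\delta)$. Thus

$$\pi(x)=2P\big(|Z|>z_0\sqrt{v/f(x)}\big)-1+O(\sqrt\delta).$$

With $g=f-v$, this gives

$$|\pi|\le C(|g|+\sqrt\delta),\qquad \pi\operatorname{sign}g\ge c|g|-C\sqrt\delta. \tag{A.7}$$

**LEMMA A.4.** There are $C_0,C_1,c_1,k_*$, depending only on $s,L$, such that the following hold for a burst with $k\ge k_*$, conditionally on the path up to its start.

(i) If $\sup|\pi|\le k^{-1/2}$, it rejects with probability at most $e^{-\lambda}$.

(ii) It rejects with probability at least $c_1$ if

$$\frac1r\int_Ug^2\ge C_1\,e(k,\lambda),\qquad e(k,\lambda)=\frac\lambda k+\big(\lambda\delta^{1/2}k^{-3/2}\big)^{2s/(4s+1)}.$$

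**PROOF.** (i) Condition on the path up to the start of the second run, which fixes the $S_B$ and $V$. Split $T$ into its predictable part and its martingale part $T_0$. The predictable part is at most $k^{-1/2}\sum_B|S_B|N'_B\le\sqrt\Sigma$.

By Hoeffding's lemma, $E\exp(xT_0-x^2\Sigma/2)\le1$ for any $x$ fixed by the conditioning. Taking $x=\sqrt{2\lambda/V}$ gives $P(T_0\ge\sqrt{2\lambda V},\ \Sigma\le V)\le e^{-\lambda}$. This bounds the probability of (3.1).

(ii) Write $h=r/Q$, $N=k/Q$ and $\epsilon^2=Q^{-1}\sum_B\sup_Bg^2$, so that $\epsilon^2\ge C_1e(k,\lambda)$. Since $r/h_*\le k^{2/5}$, we have $N\ge1$ for large $k$. The choice of $Q$ and the bound $k\delta\le1$ give

$$h^{2s}+\delta+\frac{\sqrt{\lambda Q}+\lambda}k\le Ce(k,\lambda)\le\frac{C\epsilon^2}{C_1}. \tag{A.8}$$

The constants below do not depend on $C_1$, once it is large.

Let $P^*$ be the law under which the two runs are independent and each starts uniformly in $U$. By (A.6), the density of every observation in a run is at most $C/r$. In the second half of a run it is at least $c/r$ on $U$. Hence

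$$cN\le E^*N_B\le CN,\qquad E^*N_B^2\le CN\Big(1+\sum_{i\le k}\frac h{\sqrt{i\delta}}\Big)\le CN^2 .$$

Let $S$ be the vector $(S_B)$ and put $\mu^2=|E^*S|^2$. By independence, $E^*T=\mu^2$. If $\inf_B|g|>0$, then $g$ has one sign on $B$. So (A.7), Lemma A.3 and (A.8) give

$$\mu^2\ge cN^2\sum_B\big(c\inf_B|g|-C\sqrt\delta\big)_+^2\ge cN^2Q\epsilon^2\ge cC_1N\big(\sqrt{\lambda Q}+\lambda\big). \tag{A.9}$$

Write $S=Y+\Pi$, where $Y$ is the martingale part and $\Pi$ the predictable part. The matrix $E^*YY^\top$ is diagonal, since an increment starts in at most one bin, and its entries are at most $CN$. By (A.7) and (A.9), $E^*|\Pi|^2\le CN^2Q\epsilon^2\le C\mu^2$.

Now $E^*SS^\top\le2E^*YY^\top+2E^*\Pi\Pi^\top$ in the order of non-negative definite matrices. With $\|\cdot\|_F$ the Frobenius norm, it follows that

$$E^*T^2=\|E^*SS^\top\|_F^2\le C(QN^2+\mu^4)\le C\mu^4,\qquad E^*|S|^2\le C(k+\mu^2).$$

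The Paley–Zygmund inequality gives $P^*(T\ge\mu^2/2)\ge4c_3$ for some $c_3=c_3(s,L)>0$.

We can choose $C_0$ and then $C_2$ so that each of the following fails with $P^*$-probability at most $c_3$:

- $\Sigma\le V$, because $E^*[\Sigma\mid S]\le CN|S|^2$;
- $V\le C_2N(k+\mu^2)$, by Markov's inequality;
- the first run ends within $C_2r$ of $U$, by (A.6).

By (A.9), $\lambda N(k+\mu^2)\le C\mu^4/C_1$. For large $C_1$, the event that these three conditions hold and $T\ge\mu^2/2$ therefore implies (3.1). This event has $P^*$-probability at least $c_3$.

Under the true law, each run is preceded by a period of length $k\delta\in[r^2,4r^2)$. By (A.6), the start of the first run has density at least $c/r$ on $U$. Given the first run, so does the start of the second, provided that the first ends within $C_2r$ of $U$. On the event just described, the true law of the runs thus dominates a constant multiple of $P^*$. □

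**LEMMA A.5.** There is $c_0=c_0(s,L)>0$ with the following property. For every $\alpha_0\in(0,1)$ there are $\gamma$ and $C_{\alpha_0}$ such that, for large $n$ and $0<\delta\le1/n$, a block has size at most $\alpha_0$. It has power at least $c_0$ under DGP 2.3 whenever

$$\inf_v\int_{-1}^1(f-v)^2\ge C_{\alpha_0}\big(\rho^C_{n,\delta}\big)^2 .$$

**PROOF.** Under DGP 2.1 with variance $v_0$, we have $E|\hat v-v_0|\le Cn^{-1/2}$. Also $k_j\le2\gamma n$. By (A.7) and Markov's inequality, the hypothesis of Lemma A.4(i) holds for all bursts except with probability $C\sqrt\gamma$. Choose $\gamma$ to make this at most $\alpha_0/2$. Since $\sum_j2^je^{-\lambda_j}\le\alpha_0/2$, the size is at most $\alpha_0$.

For the power, write $\rho=\rho^C_{n,\delta}$. With constants depending on $\alpha_0$,

$$\frac{\lambda_j}{k_j}\le C2^j\frac{\ln^2n}n,\qquad \lambda_j\delta^{1/2}k_j^{-3/2}\le C(j+1)^42^{3j/2}\delta^{1/2}n^{-3/2}.$$

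Since $3s/(4s+1)<1$, there is a constant $C_3\ge1$, depending on $\alpha_0$, such that

$$C_1e(k_j,\lambda_j)\le\epsilon_j^2:=C_32^j\rho^2\qquad(0\le j\le J).$$

Condition on the path up to time $1/4$, and put $g=f-\hat v$. Let $r_j$ be the length of $U$ at level $j$; it is non-increasing in $j$. Let $A_j$ be the union of the dyadic intervals of length $r_j$ in $[-1,1)$ on which the mean of $g^2$ exceeds $\epsilon_j^2$. We claim that if $C_{\alpha_0}=6C_3$, then

$$\Theta:=\sum_{j\le J}2^j|A_j|\ge1. \tag{A.10}$$

Suppose first that $|g|\le2\epsilon_J$ on $[-1,1]$. The interval $[-1,1)$ is covered by the complement of $A_0$, the sets $A_j\setminus A_{j+1}$, and $A_J$. Each $A_j\setminus A_{j+1}$ is a union of intervals on which the mean of $g^2$ is at most $\epsilon_{j+1}^2$. Hence

$$\int_{-1}^1g^2\le2\epsilon_0^2+\sum_{j<J}\epsilon_{j+1}^2|A_j|+4\epsilon_J^2|A_J|\le C_3\rho^2(2+4\Theta),$$

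which gives (A.10).

Otherwise, since $g$ is Lipschitz, $|g|>\epsilon_J$ on a subinterval of $[-1,1]$ of length at least $c\min(1,\epsilon_J)$. Now $r_J\le Cn^{-1/4}$ and $\epsilon_J\ge cn^{-1/4}\ln n$. For large $n$ this gives $|A_J|\ge cn^{-1/4}$ and $2^J|A_J|\ge1$. The claim follows.

Assume that $|X_{1/4}|\le1$, which has probability at least $c$. Write $j(y)$ for the level of $y$. Let $G$ be the number of bursts $y$ that start in $A_{j(y)}$ and reject. By (A.6) and Lemma A.4(ii), $EG\ge c\Theta$.

For the second moment, ignore the requirement of rejection. By (3.2), $|t_y-t_{y'}|\ge|y-y'|/4$. So (A.6) gives

$$EG^2\le C\Theta+C\sum_{y\ne y'}\frac{|A_{j(y)}|\,|A_{j(y')}|}{\sqrt{|y-y'|}} .$$

By symmetry we may take $j(y)\le j(y')=j'$. Both indices are then multiples of $2^{-j'-1}$. For fixed $y$, the sum of $|y-y'|^{-1/2}$ over level $j'$ is thus at most $C2^{j'}$. Therefore $EG^2\le C(\Theta+\Theta^2)$, and

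$$P(G>0)\ge(EG)^2/EG^2\ge c.$$

This constant does not depend on $\alpha_0$. □

**PROOF OF THEOREM 3.1.** We show that the state test and the time test each have size at most $\alpha/4$, and that each has a second risk term of at most $\alpha/2$ against its own alternative.

*The state test.* Conditionally on the past, each rescaled process in Section 3 satisfies Assumptions A and B. By Lemma A.5 the size is at most $\alpha/4$.

Put $w=1/(2\sqrt K)$ and $\beta=C_4\rho^C_{n,\delta}$, and define the closed, non-random set

$$\mathcal B=\Big\{x:\ \inf_v\int_{x-w}^{x+w}(f-v)^2\ge\beta^2\Big\}.$$

Take $C_4$ large, depending on $K$ and $\alpha$. By Lemma A.5, a block that starts within $w$ of $\mathcal B$ then rejects with conditional probability at least $c_0$. Choose $m$ with $(1-c_0)^m\le\alpha/8$. The probability that at least $m$ blocks start within $w$ of $\mathcal B$ and none rejects is at most $\alpha/8$.

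Next consider the event that the path meets $\mathcal B$ but fewer than $m$ blocks start within $w$ of it. We show that its probability tends to zero as $K\to\infty$, uniformly over closed sets $\mathcal B$ and over the DGP. By (A.5), it suffices to treat Brownian motion, with $w$ replaced by $cK^{-1/2}$.

The hitting time of any non-zero level has density at most $C/t$. A first visit to $\mathcal B$ at a positive time occurs at one of at most two fixed levels. It therefore falls in $(1-\zeta,1]$ with probability at most $C\zeta$, for $\zeta<1/2$.

Suppose instead that it occurs by time $1-\zeta$. Measure the later block starts from the point hit, in units of $K^{-1/2}$. They form a standard Gaussian random walk with a tight initial value and at least $\zeta K-2$ steps. By recurrence, this walk visits $[-c,c]$ at least $m$ times with probability tending to one. Let $K\to\infty$ and then $\zeta\to0$. We may thus fix $K$ so that the event has probability at most $\alpha/8$.

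Finally, suppose that the path does not meet $\mathcal B$. By (A.5), there is $C_5$ such that the length of its range and its occupation density are both at most $C_5$, except with probability $\alpha/8$.

Cover the range by intervals of length $2w$ whose centres lie in the range and are spaced $w$ apart. On each, $f$ is within $\beta$ of a constant in $L^2$. Neighbouring intervals overlap in length $w$, so their constants differ by at most $2\beta/\sqrt w$. Consequently there is one constant $v$ with

$$D^2\le\int_0^1(f(X_t)-v)^2dt\le C(K,C_5)\,\beta^2 .$$

Taking the constant $C$ of the theorem large excludes this case from $\{D\ge C\rho^C_{n,\delta}\}$. This proves the bound for the state test.

*The time test.* By Girsanov's theorem, as in (A.5), it suffices to make both error probabilities arbitrarily small when $b=0$. In that case $Y_B=m_B+\zeta_B$. Here $m_B$ is a value taken by $\ln f$ on the closure of $B$, and the $\zeta_B$ are independent averages of $N_0$ copies of $\ln Z^2$. Put $\Xi=N_0\sum_B(m_B-\bar m)^2$, where $\bar m$ is the mean of the $m_B$.

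The statistic in (3.3) has mean $(Q_0-1)\operatorname{Var}(\ln Z^2)+\Xi$ and variance at most $C(Q_0+\Xi)$. Under the null, $\Xi=0$. Under DGP 2.2, $|m_B-\bar m|\ge L^{-1}\inf_B|f-e^{\bar m}|$, so Lemma A.3 gives

$$\Xi\ge cn\big(D^2-CQ_0^{-2s}\big).$$

Both $nQ_0^{-2s}$ and $n(\rho_n^U)^2$ are of order $\sqrt{Q_0}$. Chebyshev's inequality completes the proof, on choosing first $C'$ and then $C$ large. □

### Windows of equal size

**PROOF OF THEOREM 4.1.** We use the alternatives of Theorem 2.1(ii). Constants may now depend on $a$ and $\eta$. Put $m_*=n^{2/(4s+3)}$, so that the asserted rate is $m_*^{-(s+1/2)}$. Let $\zeta>0$ be small.

Suppose that $m\le m_*$ and $m\sqrt\xi\le\zeta$. Take $\nu=\lceil m_*/\zeta\rceil$ and $\epsilon=\kappa h^s$. Let $\omega_l=1$ for one uniformly chosen cell and $\omega_l=0$ for the rest. The samples of $X$ and $W$ coincide unless some $W_{t_i}$ lies in that cell. On average, a window meets at most $2+C\sqrt\xi/h$ cells. Hence

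$$\|\bar P-P_0\|\le m\big(2+C\sqrt\xi/h\big)/\nu\le C\zeta .$$

By (A.2), $D\ge c\kappa h^{s+1/2}$ with probability at least $1-\alpha/4$. Fix $\zeta$ small enough for (A.1) to give the result.

In the remaining cases take $\nu=\lceil m_*^{1+1/(2s)}\rceil$ and $\epsilon=\kappa h^s$, with independent uniform signs. Then $h\le1/m_*$, and $\epsilon$ is of order $\kappa m_*^{-(s+1/2)}$. Pairs of times in different windows contribute at most $Cn^2h$ to $\mathcal E(h)$. Pairs in the same window contribute at most

$$\min\Big(\frac{n^2}m,\ n+\frac{Cn^2h}{m\sqrt\xi}\Big).$$

Since either $m>m_*$ or $m\sqrt\xi>\zeta$, we get $\mathcal E(h)\le C_\zeta n^2/m_*$. Therefore

$$\epsilon^4\mathcal E(h)\le C_\zeta\kappa^4n^2m_*^{-(4s+3)}=C_\zeta\kappa^4 .$$

For small $\kappa$, Lemma A.2, (A.2) and (A.1) complete the proof. □

## References

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30, 448–471.

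Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 607–694.

Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* 45, 1542–1578.

Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Bull, A. D. (2017). Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* 45, 1254–1283.

Corradi, V. and White, H. (1999). Specification tests for the variance of a diffusion. *J. Time Ser. Anal.* 20, 253–270.

Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models: a stochastic process approach. *J. Econometrics* 143, 56–73.

Dette, H., Podolskij, M. and Vetter, M. (2006). Estimation of integrated volatility in continuous-time financial models with applications to goodness-of-fit testing. *Scand. J. Statist.* 33, 259–278.

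Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30, 790–804.

Fukasawa, M. (2010). Realized volatility with stochastic sampling. *Stochastic Process. Appl.* 120, 829–852.

Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 119–151.

Genon-Catalot, V. and Jacod, J. (1994). Estimation of the diffusion coefficient for diffusion processes: random sampling. *Scand. J. Statist.* 21, 193–221.

Genon-Catalot, V. and Larédo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.* 42, 1145–1165.

Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

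Jamieson, K., Haas, D. and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. *Advances in Neural Information Processing Systems* 29.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
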